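# Linearly Many Directions Suffice to Prune a Pattern Search Poll to a Single Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** Abramson, Audet and Dennis proved that, for every nonzero gradient, the $3^n$ vectors of $\{-1,0,1\}^n$ contain a positive spanning set in which all members but one are ascent directions. We show that the least size of a set with this property is linear in $n$: at least $3n-1$ directions are needed, and an explicit set of $8n-5$ integer directions suffices. The explicit set is badly scaled, so we also prove, by a random construction with a large constant, that $O(n)$ members of $\{-1,0,1\}^n$ suffice. For this second set, the remaining direction has cosine at least $1/\sqrt n$ with the negative gradient, the positive spanning set has inverse polynomial cosine measure, and relative gradient errors of order $1/\sqrt n$ are tolerated. The size, the cosine of the remaining direction and the error tolerance have the best order possible for sets of linear size. The results concern unconstrained problems.

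**Key words:** Pattern search, positive spanning set, pruning, cosine measure, Lawrence oriented matroid, expander graph.

## 1 Introduction

This paper concerns Generalized Pattern Search (GPS) methods for the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ and a gradient, possibly inexact, is available at some iterates. A GPS method fixes a finite set $D$ of directions. Before refining its mesh, it must poll along a positive spanning subset of $D$.

Torczon [14] established the convergence of these methods, and Lewis and Torczon [12] showed that a poll needs only $n+1$ directions. Abramson, Audet and Dennis [1] observed that known ascent directions can be *pruned*, that is, left unevaluated. They introduced the number $\rho(D)$ of directions that remain for the worst gradient when the positive spanning subset is chosen as well as possible. No positive basis has $\rho(D)=1$ when $n\ge2$. Their main result [1, Theorem 4.5] is that $\rho(\mathbb D)=1$ for $\mathbb D=\{-1,0,1\}^n$. We know of no later work that reduces the size of this set.

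We determine the necessary size up to a constant factor.

- The smallest set with $\rho(D)=1$ has between $3n-1$ and $8n-5$ elements (Proposition 4.1 and Theorem 4.5).
- Some $D\subseteq\mathbb D$ with $O(n)$ elements has $\rho(D)=1$, with quantitative bounds on the angles involved (Theorem 4.9). Enlarging a set cannot increase $\rho$, so this strengthens the theorem of [1].

The closest work outside optimization concerns McMullen's problem on projective images of point sets. Using the oriented matroids of Lawrence and Weinberg [11], Ramírez Alfonsín [13] found about $5n/2$ hyperplanes in general position such that no cell of their arrangement touches all of them; see also [9]. In our language, their normals, taken with both signs, prune to one direction for every gradient that lies on none of the hyperplanes.

That does not give $\rho(D)=1$, because directions orthogonal to the gradient are not pruned. For example, the vertices of a regular hexagon prune to one direction for generic gradients, but not for a gradient orthogonal to a vertex. Our explicit construction borrows the staircase sign pattern and the top and bottom travels of [13]. The new ingredients are a pairing of the columns and a count that covers every gradient. Our second construction uses different tools, which are credited where they appear.

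Sections 2 and 3 recall positive spanning sets and the pruned poll. Section 4 contains the lower bound, the two constructions and the treatment of inexact gradients. Section 5 checks that convergence is preserved, and Section 6 discusses limitations.

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_i$ for the coordinate vectors and $\|\cdot\|$ for the Euclidean norm. An *absolute* constant is one that does not depend on $n$ or on any other data.

## 2 Positive Spanning Sets

A finite set $D\subset\mathbb R^n$ is a *positive spanning set* if every vector is a nonnegative combination of its members. We use the following criterion of Davis [5].

**Theorem 2.1** *A finite set $D$ positively spans $\mathbb R^n$ exactly when each $w\ne0$ satisfies $w^Td>0$ for some $d\in D$. Such a set has at least $n+1$ elements.*

The criterion is quantified by the *cosine measure* [10],

$$\operatorname{cm}(D)=\min_{\|w\|=1}\ \max_{d\in D\setminus\{0\}}\frac{w^Td}{\|d\|},$$

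which is positive exactly for positive spanning sets. The next bound is due to Dodangeh, Vicente and Zhang [6]. We need it only for statements of optimality.

**Theorem 2.2** *There is an absolute constant $\zeta>0$ such that $|D|\ge\zeta n^2\operatorname{cm}(D)^2$ for every positive spanning set $D\subset\mathbb R^n$.*

## 3 Pattern search with a pruned poll set

We recall the algorithm of [1] for a positive spanning set $D\subset\mathbb Z^n$ and a starting point with $f(x_0)<\infty$. At iteration $k$, an optional SEARCH step tests finitely many points of the mesh $\{x_k+\Delta_kDz:z\in\mathbb N^{|D|}\}$. If it finds no improvement, the POLL step selects a positive spanning set $D_k\subseteq D$ and tests the points $x_k+\Delta_kd$ for $d\in D_k^p$. Here $D_k^p=D_k$ if no derivatives are used, and otherwise

$$D_k^p=\{d\in D_k:\nabla f(x_k)^Td\le0\}.$$

An improved point becomes $x_{k+1}$. If none is found, the iteration is unsuccessful and $x_{k+1}=x_k$. Finally, $\Delta_k$ is multiplied by an integer power of a fixed rational $\tau>1$. The exponent lies in a fixed finite range and is negative exactly at unsuccessful iterations.

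**Definition 3.1** ([1, Definition 4.1]) *For a positive spanning set $D$ and $v\neq0$, let $\rho(D,v)$ be the minimum of $|\{d\in D':v^Td\ge0\}|$ over all positive spanning sets $D'\subseteq D$. Set $\rho(D)=\max_{v\ne0}\rho(D,v)$.*

The vector $v$ plays the role of $-\nabla f(x_k)$. By Theorem 2.1, $\rho(D)\ge1$.

## 4 Pruning well with few directions

We begin with a lower bound. The counting argument is the classical one for points in open hemispheres; compare Gale [8].

**Proposition 4.1** *Every positive spanning set $D\subset\mathbb R^n$ satisfies $|D|\ge3n+1-2\rho(D)$. In particular, $\rho(D)=1$ requires $|D|\ge3n-1$.*

**Proof.** Choose $v\ne0$ orthogonal to $n-1$ members of $D$. A positive spanning subset attaining $\rho(D,v)$ has at least $n+1$ elements. Hence at least $n+1-\rho(D)$ members of $D$ satisfy $v^Td<0$. The same bound holds for $v^Td>0$, by considering $-v$. Adding the three counts gives the result. ∎

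The bound $3n-1$ is attained for $n=1$ by $\{-1,1\}$ and for $n=2$ by the regular pentagon.

### 4.1 Pruning with $8n-5$ directions

Put $L=4n-3$, $m=2L$ and $\phi(\ell)=\lceil\ell/4\rceil$, so that $\phi(0)=0$ and $\phi(L)=n$. Define signs $s_{ij}$, for $i\in[n]$ and $0\le j\le m$, by $s_{i0}=1$ and

$$s_{i,j+1}=\begin{cases}\ \ s_{ij}&\text{if $j$ is even and } i\le\phi(j/2),\\ -s_{ij}&\text{otherwise.}\end{cases}\tag{1}$$

Our directions are the $8n-5$ integer vectors

$$d_j=\big(s_{ij}\,9^{ij}\big)_{i\in[n]},\qquad j=0,1,\dots,m.\tag{2}$$

For $w\ne0$ and $-1\le j\le m$, let $r_j(w)$ be the smallest index $i$ that maximizes $|w_i|\,9^{ij}3^i$. These indices locate the dominant terms of the inner products $w^Td_j$.

**Lemma 4.2** *Let $w\ne0$, $0\le j\le m$, $a=r_{j-1}(w)$ and $b=r_j(w)$. Then $w_a\ne0$, $w_b\neq 0$ and $a\le b$. If $b\le a+1$ and both $w_as_{aj}$ and $w_bs_{bj}$ have sign $\sigma$, then $w^Td_j$ has sign $\sigma$.*

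**Proof.** Let $u_i=|w_i|9^{ij}$. The index $a$ maximizes $u_i3^{-i}$ and $b$ maximizes $u_i3^i$. Thus $u_a,u_b>0$ and $3^{a-b}\le u_a/u_b\le3^{b-a}$, which gives $a\le b$. Moreover,

$$\sum_{i<a}u_i+\sum_{i>b}u_i\le u_a\sum_{i<a}3^{i-a}+u_b\sum_{i>b}3^{b-i}<\frac{u_a+u_b}2.$$

Under the stated hypotheses, the remaining one or two terms of $w^Td_j$ have sign $\sigma$ and total magnitude at least $(u_a+u_b)/2$. ∎

For the rest of this subsection fix $v\ne0$, and put

$$J=\{j:v^Td_j<0\},\qquad \mathcal C=\{w\ne0:\ w^Td_j\le0\text{ for all }j\in J\}.$$

Note that $v\in\mathcal C$. We seek a direction that has positive inner product with every member of $\mathcal C$.

Call $\ell\in[L]$ *steady* if $r_{2\ell-2}(v)=r_{2\ell}(v)$. Columns $2\ell-1$ and $2\ell$ have opposite signs in every row. By Lemma 4.2, therefore,

$$\ell\text{ steady}\quad\Longrightarrow\quad|J\cap\{2\ell-1,2\ell\}|=1.\tag{3}$$

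At most $n-1<L$ indices fail to be steady, so $J\neq\emptyset$.

Write $j^-$ and $j^+$ for the predecessor and successor of $j$ within $J$, when they exist. The following two sequences are the top and bottom travels of [13], restricted to the columns in $J$.

- Set $t_{-1}=1$. For $j=0,\dots,m$, set $t_j=t_{j-1}+1$ if $j\in J$, $j^-$ exists, and $s_{ij}\ne s_{ij^-}$ for $i=t_{j-1}$. Otherwise set $t_j=t_{j-1}$.
- Set $b_m=n$. For $j=m,\dots,0$, set $b_{j-1}=b_j-1$ if $j\in J$, $j^+$ exists, and $s_{ij}\ne s_{ij^+}$ for $i=b_j$. Otherwise set $b_{j-1}=b_j$.

**Lemma 4.3** *Both sequences stay in $[n]$, and every $w\in\mathcal C$ satisfies the following.*

*(i) $t_j\le r_j(w)\le b_j$ for $-1\le j\le m$.*

*(ii) If $j\in J$ and $r_j(w)=t_j=i$, then $w_is_{ij}<0$.*

*(iii) If $j\in J$ and $r_{j-1}(w)=b_{j-1}=i$, then $w_is_{ij}<0$.*

**Proof.** Write $r_j=r_j(w)$. We prove $t_j\le r_j$ and (ii) by induction on $j$. Taking $w=v$ shows along the way that $t_j\le n$.

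The case $j=-1$ is trivial, and the case $j\notin J$ follows from $r_{j-1}\le r_j$. If $j=\min J$, then $t_j=1$. If also $r_j=1$, then $r_{j-1}=1$, and Lemma 4.2 together with $w^Td_j\le0$ gives (ii).

For any other $j\in J$, let $i=t_{j-1}=t_{j^-}$. By induction, $i\le r_{j^-}\le r_{j-1}\le r_j$ and

$$r_{j-1}=i\quad\Longrightarrow\quad w_is_{ij^-}<0.\tag{4}$$

If $s_{ij}=s_{ij^-}$, then $t_j=i$ and (ii) follows from (4).

Otherwise $t_j=i+1$, and (4) says that $w_is_{ij}>0$ whenever $r_{j-1}=i$. If $r_j=i$, or if $r_j=i+1$ and $w_{i+1}s_{i+1,j}>0$, then Lemma 4.2 gives $w^Td_j>0$. This contradicts $w\in\mathcal C$, so both assertions hold at $j$.

The argument used only the conclusions of Lemma 4.2, which are invariant under reversing the order of both rows and columns. This reversal gives $r_j\le b_j$ and (iii). ∎

**Lemma 4.4** *Suppose that $0\le j<m$, $t_j=b_j=i$ and $s_{i,j+1}=-s_{ij}$. Then one of $d_j$ and $d_{j+1}$ has positive inner product with every $w\in\mathcal C$.*

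**Proof.** Every $w\in\mathcal C$ has $r_j(w)=i$. We first show that the sign of $w_i$ is constant on $\mathcal C$.

If $J$ has an element at most $j$, let $h$ be the largest one. Then $i=t_h\le r_h(w)\le r_j(w)=i$, so $w_is_{ih}<0$ by Lemma 4.3(ii). Otherwise let $h=\min J>j$. Then $i=r_j(w)\le r_{h-1}(w)\le b_{h-1}=i$, so $w_is_{ih}<0$ by Lemma 4.3(iii). In both cases $\sigma=\operatorname{sign}(w_i)$ does not depend on $w$.

If $\sigma s_{ij}>0$, then $j\notin J$ by Lemma 4.3(ii). Hence $t_{j-1}=i$ and $r_{j-1}(w)=r_j(w)=i$. Lemma 4.2 gives $w^Td_j>0$.

Otherwise $\sigma s_{i,j+1}>0$, and $j+1\notin J$ by Lemma 4.3(iii). Hence $b_{j+1}=i$ and $r_j(w)=r_{j+1}(w)=i$. Lemma 4.2 gives $w^Td_{j+1}>0$. ∎

It remains to show that the two travels must meet at such a place.

**Theorem 4.5** *For every $n\ge1$, the $8n-5$ vectors (2) form a positive spanning set $D$ with $\rho(D)=1$.*

**Proof.** Let $p$ be the largest $\ell\in\{0,\dots,L\}$ with $t_{2\ell}>\phi(\ell)$. It exists because $\phi(0)=0$, and $p<L$ because $\phi(L)=n$. Let $q$ be the smallest $\ell>p$ with $b_{2\ell}\le\phi(\ell)$, which exists because $\ell=L$ qualifies. Then

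$$t_{2\ell}\le\phi(\ell)<b_{2\ell}\qquad(p<\ell<q).\tag{5}$$

Both travels are nondecreasing, so we also have

$$\phi(p)+1\le t_j\le r_j(v)\le b_j\le\phi(q)\qquad(2p\le j\le2q).\tag{6}$$

Put $K=\phi(q)-\phi(p)-1\ge0$. From $p\le4\phi(p)$ and $q\ge4\phi(q)-3$ we obtain $q-p-1\ge4K$. By (6), at most $K$ of the indices $p+1,\dots,q$ are not steady. Hence at least $2K$ indices $\ell$ with $p<\ell<q$ have both $\ell$ and $\ell+1$ steady.

Fix such an $\ell$. By (3) there are consecutive members $h\in\{2\ell-1,2\ell\}$ and $j\in\{2\ell+1,2\ell+2\}$ of $J$. They satisfy $t_{j-1}=t_{2\ell}$ and $b_h=b_{2\ell}$. By (1),

$$s_{ih}s_{ij}=\varepsilon\,s_{i,2\ell}\,s_{i,2\ell+1}$$

for a sign $\varepsilon$ independent of $i$. By (1) and (5), this product equals $\varepsilon$ for $i=t_{2\ell}$ and $-\varepsilon$ for $i=b_{2\ell}$. One of these values is $-1$. Consequently $t_j=t_{j-1}+1$ or $b_h=b_{h-1}+1$.

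Different indices $\ell$ give different increments, so

$$(t_{2q}-t_{2p})+(b_{2q}-b_{2p})\ge2K.$$

By (6), each difference is at most $K$. Both therefore equal $K$, which forces $t_{2p}=b_{2p}=\phi(p)+1$. By (1), this row changes sign between columns $2p$ and $2p+1$.

Lemma 4.4 now provides $\hat d\in\{d_{2p},d_{2p+1}\}$ with $w^T\hat d>0$ for all $w\in\mathcal C$. Every nonzero $w\notin\mathcal C$ has $w^Td_j>0$ for some $j\in J$. By Theorem 2.1, the set $\{\hat d\}\cup\{d_j:j\in J\}$ positively spans $\mathbb R^n$. Its only member with $v^Td\ge0$ is $\hat d$, and $v\neq0$ was arbitrary. ∎

### 4.2 Pruning with a small subset of $\{-1,0,1\}^n$

The vectors (2) have huge entries, and $\hat d$ may be almost orthogonal to $v$. We now remove both defects at the cost of a larger constant.

The idea is to place random sign vectors on the vertices of an expander. At each vertex we add a bounded number of auxiliary directions. At a constant fraction of the vertices, the ascent directions among these transmit a bound on an inner product to the neighbors. Starting from one well-chosen vertex, the bound then spreads to almost the whole graph.

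Set $\eta=1/512$. Call a unit vector $v$ *flat* if $\|v\|_\infty^2\le1-\eta$, and *peaked* otherwise.

**Lemma 4.6** *There are absolute constants $\kappa,\gamma\in(0,1/2)$ such that a uniformly random $z\in\{-1,1\}^n$ satisfies the following.*

*(i) $\mathbb P(w^Tz\ge\|w\|/2)\ge3/32$ for every $w\in\mathbb R^n$.*

*(ii) $\mathbb P(|v^Tz|\ge1+2\kappa)\ge3\gamma$ for every flat $v$.*

*(iii) Let $v$ be peaked, $|v_i|=\|v\|_\infty$ and $\sigma=\operatorname{sign}(v_i)$. If $\|w\|=1$ and $\sigma w_i\le1/6$, then $\mathbb P(v^Tz\le-1/2,\ w^Tz\ge1/4)\ge1/32$.*

**Proof.** (i) Since $\mathbb E(w^Tz)^4\le3\|w\|^4$, the Paley–Zygmund inequality gives $\mathbb P(|w^Tz|\ge\|w\|/2)\ge3/16$. The claim follows by symmetry.

(ii) Let $Z=(v^Tz)^2-1$. Then

$$\mathbb EZ=0,\qquad \mathbb EZ^2=2\Big(1-\sum_iv_i^4\Big)\in[2\eta,2],\qquad \mathbb EZ^4\le\mathbb E(v^Tz)^8+1\le106.$$

Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ gives $\mathbb E|Z|\ge4\alpha$, where $4\alpha=(2\eta)^{3/2}/\sqrt{106}$. By the Cauchy–Schwarz inequality,

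$$2\alpha\le\mathbb E\max(Z,0)\le\alpha+\sqrt{2\,\mathbb P(Z\ge\alpha)}.$$

Thus $\mathbb P(Z\ge\alpha)\ge\alpha^2/2$. Take $\gamma=\alpha^2/6$ and define $\kappa>0$ by $(1+2\kappa)^2=1+\alpha$.

(iii) Let $\bar v$ and $\bar w$ be $v$ and $w$ with coordinate $i$ replaced by zero. Chebyshev's inequality gives $\mathbb P(|\bar v^Tz|>1/4)\le16\eta=1/32$. By (i), with probability at least $1/16$ we have both $|\bar v^Tz|\le1/4$ and $\bar w^Tz\ge\|\bar w\|/2$. Independently, $z_i=-\sigma$ with probability $1/2$. When all three events occur,

$$v^Tz\le-|v_i|+\tfrac14\le-\tfrac12,\qquad w^Tz\ge-\sigma w_i+\tfrac12(1-|w_i|)\ge\tfrac14.\qquad∎$$

Fix an even integer $h\ge1024/\gamma^2$ such that $R=2^h$ satisfies $R\ge1/(2\kappa^2\gamma)$. Friedman's theorem [7] implies that for all sufficiently large $M$ there is a simple $h$-regular graph $G$ on $M$ vertices whose adjacency eigenvalues, apart from the first, have modulus at most $2\sqrt h$. Note that $2\sqrt h\le\gamma h/16$.

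For vertex sets $S$ and $T$, let $e(S,T)$ count the adjacent ordered pairs in $S\times T$. The expander mixing lemma (see [2]) gives

$$\Big|e(S,T)-\frac{h|S||T|}M\Big|\le\frac{\gamma h}{16}\sqrt{|S||T|}.\tag{7}$$

The next lemma is a standard fault-tolerance argument in the manner of Alon and Chung [2].

**Lemma 4.7** *Let $U$ be a set of at least $\gamma M$ vertices. There is $a_0\in U$ from which at least $31M/32$ vertices can be reached by walks of length at most $\log_2M+2$ whose vertices, except possibly the last, lie in $U$.*

**Proof.** By (7), the graph induced on $U$ has average degree at least $\gamma h/2$. Repeatedly deleting vertices of degree less than $\gamma h/4$ therefore leaves a nonempty graph $H$. Choose any $a_0$ in $H$, and let $S_t$ be the ball of radius $t$ about $a_0$ in $H$. If $|S_{t+1}|\le\gamma M/8$, then

$$\frac{\gamma h}4|S_t|\le e(S_t,S_{t+1})\le\frac{\gamma h}8|S_t|+\frac{\gamma h}{16}\sqrt{|S_t||S_{t+1}|},$$

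so $|S_{t+1}|\ge4|S_t|$. It follows that $S=S_{\lceil\log_2M\rceil}$ has more than $\gamma M/8$ vertices.

Let $T$ be the set of vertices of $G$ with no neighbor in $S$. Since $e(S,T)=0$, inequality (7) gives $|S||T|\le\gamma^2M^2/256$. Hence $|T|\le M/32$. ∎

Assign independent uniformly random vectors $z_a\in\{-1,1\}^n$ to the vertices $a$ of $G$. List the neighbors of $a$ as $a(1),\dots,a(h)$. At $a$, give coordinate $i$ the *label*

$$\big((z_a)_i\,(z_{a(s)})_i\big)_{s=1}^h\in\{-1,1\}^h.$$

For each of the $R$ labels $\omega$, let $y_{a,\omega}$ agree with $z_a$ on the coordinates labeled $\omega$ and vanish elsewhere. Then

$$z_a=\sum_\omega y_{a,\omega},\qquad z_{a(s)}=\sum_\omega\omega_s\,y_{a,\omega}.\tag{8}$$

Call $a$ *active* for a unit vector $v$ if

$$|v^Tz_a|\ge1+2\kappa\qquad\text{and}\qquad|v^Ty_{a,\omega}|\le1+\kappa\ \text{ for all }\omega.$$

**Lemma 4.8** *There is an absolute integer $C_1$ such that, for $M=C_1n$, the following hold simultaneously with probability at least $1/2$.*

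*(P1) For every unit $w$, more than $M/32$ vertices satisfy $w^Tz_a\ge1/2$.*

*(P2) For every flat $v$, at least $\gamma M$ vertices are active.*

*(P3) For all $v,w$ as in Lemma 4.6(iii), some vertex satisfies $v^Tz_a\le-1/2$ and $w^Tz_a\ge1/4$.*

**Proof.** First fix a vertex $a$ and a flat $v$. The labels at $a$ are independent, uniform and independent of $z_a$. We use the second moment computation familiar from the count sketch [4]. The quantity

$$Q=\sum_\omega(v^Ty_{a,\omega})^2=1+2\sum_{i<j}v_iv_j(z_a)_i(z_a)_j\,\mathbf 1[i,j\text{ have the same label}]$$

satisfies $\mathbb E(Q-1)^2=(4/R)\sum_{i<j}v_i^2v_j^2\le2/R$. If some $|v^Ty_{a,\omega}|$ exceeds $1+\kappa$, then $Q-1>2\kappa$. This has probability at most $1/(2R\kappa^2)\le\gamma$. By Lemma 4.6(ii), the vertex is active with probability at least $2\gamma$.

For fixed $v$ and $w$, the vertex events in (P1), (P2) and (P3) thus have probabilities at least $3/32$, $2\gamma$ and $1/32$. It suffices to show that, uniformly in $(v,w)$, each of the three counts is within $\delta M$ of its mean, where $\delta=\min\{\gamma,1/64\}$.

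We use the following form of the Vapnik–Chervonenkis inequality [15, Theorem 8.3.23]. If $\xi_1,\dots,\xi_N$ are independent and identically distributed, and $\mathcal F$ is a class of events of VC dimension at most $V$, where $V\geq 1$, then

$$\mathbb E\sup_{F\in\mathcal F}\Big|\sum_{s=1}^N\big(\mathbf 1_F(\xi_s)-\mathbb P(\xi_s\in F)\big)\Big|\le C_0\sqrt{VN}\tag{9}$$

with $C_0$ absolute.

Let $\xi_a=(z_a,z_{a(1)},\dots,z_{a(h)})$. In each of our three classes, whether the event occurs at $\xi_a$ is a fixed Boolean function of at most $B=2R+2$ inequalities that are affine in $(v,w)\in\mathbb R^{2n}$. By Sauer's lemma for half-spaces, shattering $V\ge2n+1$ points requires

$$2^V\le\Big(\frac{eBV}{2n+1}\Big)^{2n+1}.$$

Hence each class has VC dimension at most $C_2n$, with $C_2$ absolute.

Color the vertices with $h^2+1$ colors so that distinct vertices at distance at most two have different colors. Within one color, the closed neighborhoods are disjoint, so the $\xi_a$ are independent and identically distributed. Apply (9) to each color and each class, and sum using the Cauchy–Schwarz inequality. The sum of the three largest deviations has expectation at most

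$$3C_0\sqrt{C_2n(h^2+1)M}.$$

For a sufficiently large absolute $C_1$, the graph $G$ exists and this bound is at most $\delta M/2$. Markov's inequality completes the proof. ∎

**Theorem 4.9** *There are absolute constants $C,c>0$ such that, for every $n\ge2$, some $D\subseteq\{-1,0,1\}^n$ with $|D|\le Cn$ has the following property. For every unit vector $v$ there is $\hat d\in D$ such that*

*(a) $v^T\hat d\ge\max\{c,\ \|\hat d\|/\sqrt n\}$, and*

*(b) the set $D(v)=\{\hat d\}\cup\{d\in D:v^Td\le-c\}$ satisfies $\operatorname{cm}(D(v))\ge n^{-C}$.*

*In particular, $\rho(D)=1$.*

**Proof.** Fix vectors $z_a$ satisfying (P1)–(P3), and take $c=\kappa$. Let $D$ consist of the nonzero vectors among

$$\pm e_i,\qquad\pm z_a,\qquad\pm(z_a-y_{a,\omega}).$$

All of them lie in $\{-1,0,1\}^n$, and $|D|\le2n+2(R+1)C_1n$. Fix a unit vector $v$. In each of two cases we choose $\hat d$ and then bound

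$$\mu=\max_{d\in D(v)}w^Td$$

from below for an arbitrary unit vector $w$.

*Case 1: $v$ is peaked.* With $i$ and $\sigma$ as in Lemma 4.6(iii), take $\hat d=\sigma e_i$. Then $v^T\hat d=\|v\|_\infty$, so (a) holds. If $\sigma w_i>1/6$, then $\mu\ge w^T\hat d>1/6$. Otherwise (P3) gives some $z_a\in D(v)$ with $w^Tz_a\ge1/4$. Thus $\mu\ge1/6$.

*Case 2: $v$ is flat.* Let $U$ be the set of active vertices, and put $\sigma_a=\operatorname{sign}(v^Tz_a)$ for $a\in U$. By (P2), Lemma 4.7 applies and gives a vertex $a_0$. Take $\hat d=\sigma_{a_0}z_{a_0}$. Then $v^T\hat d>1$ and $\|\hat d\|=\sqrt n$, so (a) holds. Both $\hat d$ and $-\hat d$ belong to $D(v)$, and hence

$$|w^Tz_{a_0}|\le\mu.\tag{10}$$

We claim that if $a\in U$, $\theta\ge\mu$ and $|w^Tz_a|\le\theta$, then

$$|w^Tz_{a(s)}|\le5R\theta\qquad(s=1,\dots,h).\tag{11}$$

Indeed, for each $\omega$ the vector $d=\sigma_a(y_{a,\omega}-z_a)$ satisfies $v^Td\le(1+\kappa)-(1+2\kappa)=-c$. It therefore lies in $D(v)$, and $w^Td\le\mu$. Consequently the numbers $\beta_\omega=\sigma_aw^Ty_{a,\omega}$ are at most $\mu+\theta\le2\theta$. Their sum is $\sigma_aw^Tz_a\ge-\theta$. By (8),

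$$|w^Tz_{a(s)}|\le\sum_\omega|\beta_\omega|=2\sum_\omega\max(\beta_\omega,0)-\sum_\omega\beta_\omega\le4R\theta+\theta,$$

which proves (11).

Start from (10) and apply (11) along the walks of Lemma 4.7. At least $31M/32$ vertices then satisfy $|w^Tz_a|\le(5R)^{\log_2M+2}\mu$. By (P1), one of them has $w^Tz_a\ge1/2$. Thus

$$\mu\ge\tfrac12(5R)^{-\log_2M-2}.$$

This bound also holds in Case 1. Every member of $D$ has norm at most $\sqrt n$, so

$$\operatorname{cm}(D(v))\ge\frac{(5R)^{-\log_2(C_1n)-2}}{2\sqrt n}.$$

For a sufficiently large absolute $C$, the right side is at least $n^{-C}$ for all $n\ge2$, and $|D|\le Cn$. ∎

By Proposition 4.1, the order of $|D|$ cannot be reduced. By Theorem 2.2, a positive spanning set of at most $Cn$ directions has cosine measure at most $\sqrt{C/(\zeta n)}$. The cosine $1/\sqrt n$ in (a) is therefore optimal up to a constant factor for sets of linear size.

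### 4.3 Pruning with an inexact gradient

The margin $c$ in Theorem 4.9 allows the whole positive spanning set to be chosen from an approximate gradient.

**Corollary 4.10** *Let $D$ and $c$ be as in Theorem 4.9. Suppose that $f$ is differentiable at $x_k$ and that $g\ne0$ satisfies*

$$\|\nabla f(x_k)-g\|_1<c\|g\|.$$

*Then $D_k=D(-g/\|g\|)$ is a positive spanning set and $D_k^p=\{\hat d\}$. The hypothesis holds in particular if $\|\nabla f(x_k)-g\|<c\|g\|/\sqrt n$.*

**Proof.** Each $d\in D$ has $\|d\|_\infty\le1$, so $|\nabla f(x_k)^Td-g^Td|<c\|g\|$. By Theorem 4.9, $g^T\hat d\le-c\|g\|$, while $g^Td\ge c\|g\|$ for every other $d\in D_k$. Replacing $g$ by $\nabla f(x_k)$ therefore preserves all these strict signs. ∎

The Euclidean tolerance has optimal order for sets of linear size. To see this, let $D'$ consist of at most $Cn$ nonzero vectors, and let $\theta>0$. Suppose that each unit $g$ admits a $d\in D'$ with $u^Td\le0$ whenever $\|u-g\|\le\theta$. Taking $u=g+\theta d/\|d\|$ shows that $\operatorname{cm}(D')\ge\theta$. Theorem 2.2 then gives $\theta\le\sqrt{C/(\zeta n)}$.

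## 5 Convergence Results

Both constructions use integer directions, so the analysis of [1, 3] applies to them. We record the consequence with its short proof, which follows those papers. A *refining subsequence* is a subsequence of unsuccessful iterates along which $\Delta_k\to0$.

**Corollary 5.1** *Run the algorithm of Section 3 with the set $D$ of Theorem 4.5 or Theorem 4.9, and assume that the iterates are bounded. Suppose that each POLL step uses either a full positive spanning subset of $D$ or the single direction supplied by the relevant theorem for an exact nonzero gradient. For the second set, an approximate gradient as in Corollary 4.10 is also allowed. Then a convergent refining subsequence exists. If $f$ is strictly differentiable at the limit $\hat x$ of such a subsequence, then $\nabla f(\hat x)=0$.*

**Proof.** Integer directions, the mesh update rule and bounded iterates imply $\liminf_k\Delta_k=0$ [3, 14]. A convergent refining subsequence therefore exists. Since $D$ is finite, we may pass to a further subsequence on which $D_k$ is a fixed positive spanning set $D'$.

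Let $d\in D'$. At each iterate of this subsequence there is $\lambda_k\in(0,\Delta_k]$ with $f(x_k+\lambda_kd)\ge f(x_k)$. If $d$ was evaluated, take $\lambda_k=\Delta_k$. If it was pruned, then $\nabla f(x_k)^Td>0$ and every sufficiently small $\lambda_k$ works. Strict differentiability gives $\nabla f(\hat x)^Td\ge0$. As this holds for all $d\in D'$, Theorem 2.1 yields $\nabla f(\hat x)=0$. ∎

## 6 Discussion

Pruning to one direction for every nonzero gradient requires $\Theta(n)$ directions, and this remains true when the directions must belong to $\{-1,0,1\}^n$. A set with this property thus need be only a constant factor larger than a positive basis.

The gain is in the size of the direction set, and we claim no practical speedup. The poll of [1] already costs one evaluation and never stores $\mathbb D$. Our first set is badly scaled, and our second is random and has an enormous constant. The accuracy condition of Corollary 4.10 complements the sign condition of [1, Theorem 4.10] and does not replace it. Linear constraints, which force tangent cone generators into the poll set, are not treated here.

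Two questions remain open: the exact minimum size between $3n-1$ and $8n-5$, and whether the conclusions of Theorem 4.9 can be achieved by an explicit set with a moderate constant.
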